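\documentclass[reqno,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\fd}{\mathfrak{d}}
\newcommand{\rmi}{\mathrm{i}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Deep Neural Network Surrogates for Scattering by Planar Obstacles without Boundary Regularity: Sharp Rates in Conformal Shape Parameters}
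\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study ReLU network surrogates for the map from a planar sound-soft obstacle to its far field at a fixed frequency, in a medium that is analytic in the region containing the obstacle. The obstacle is any disjoint union of finitely many nondegenerate continua with connected complements, so cusps, cracks and fractal boundaries are allowed. The shape parameters are the Laurent coefficients of the exterior Riemann maps. We prove that networks which read the leading $n$ coefficients and have size $n$, up to logarithmic factors, attain the error $O(n^{-2})$. The bound is uniform over classes that restrict only the size and separation of the components, and how tightly a cavity larger than a fixed fraction of the wavelength is enclosed. Every obstacle lies in such a class. If the Riemann maps have boundary values in $H^t$ with $t>1/2$, the same networks attain $O(n^{-2t-1})$. For connected obstacles, under a nondegeneracy condition that holds in a homogeneous medium, no function of the same inputs has a better exponent. We also obtain shape holomorphy in the supremum norm of the Riemann maps, and an error bound for the surrogate posterior with phaseless data.\\
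\textbf{Key words}: obstacle scattering, rough boundary, conformal mapping, deep neural network, expression rate, Bayesian inversion
\end{abstract}

\section{Introduction}

Bayesian recovery of an obstacle from phased or phaseless scattering data calls the forward map at a very large number of candidate shapes. This cost can be cut substantially by replacing the forward map with a deep neural network (DNN) \cite{FHJ,GHG}. Expression rates tell how large the network must be for a prescribed accuracy, and for which shapes the accuracy can be guaranteed.

The available rates for shape-to-solution maps are derived from shape holomorphy. The obstacle is written as a bi-Lipschitz image of a reference domain, the solution is shown to depend holomorphically on the deformation in $W^{1,\infty}$ or a stronger norm \cite{JSZ,DH}, and a sparse polynomial expansion is emulated by a network \cite{OSZ}. Recent work covers Lipschitz surfaces \cite{HDP}, log-Gaussian shapes \cite{DHNS} and neural operators on diffeomorphic domains \cite{HS}, always with deformations that are at least Lipschitz. Fan, Hong and Jin \cite{FHJ} treated inhomogeneous media and star-shaped $C^1$ obstacles. In the plane, if the Fourier coefficients of the logarithm of the radius decay like $|m|^{-2-\mu}$, their networks with $n$ inputs and size $O(n\log n\log\log n)$ converge at every order below $\mu$. This order vanishes as the boundary regularity drops to $C^1$. They leave open the theory for nonsmooth, non-star-shaped and disconnected obstacles, and suggest disk-to-domain maps as a possible route.

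In this work we answer this question in the plane, for media that are analytic in the region containing the obstacle. We describe each component of the obstacle by the Laurent coefficients $a_m$ of its exterior Riemann map. The contributions are as follows. First, we construct ReLU networks of size $n(\log n)^{O(1)}$, with the leading $n$ coefficients as inputs, whose error is at most
\begin{equation}\label{eq:intro}
C\Big(1+\sum_{m\ge1}m^{2t}|a_m|^2\Big)\,n^{-2t-1}\qquad\text{for every }t\ge\tfrac12
\end{equation}
(Theorem \ref{thm:main}). For $t=1/2$ the sum is bounded by the area theorem, so \emph{the rate $n^{-2}$ requires no boundary regularity}. The constant is uniform over the classes of Definition \ref{def:class}, which control the size and separation of the components and the enclosure of large cavities. These classes exhaust all obstacles with a given number of nondegenerate components. For coefficients $|a_m|\le Cm^{-2-\mu}$, the analogue of the assumption in \cite{FHJ}, we obtain every order below $4+2\mu$. Second, for connected obstacles and under a mild nondegeneracy condition, the exponent $2t+1$ cannot be improved by any function of the same inputs (Theorem \ref{thm:lower}). Third, shape holomorphy holds in the supremum norm of the Riemann maps, which involves no derivatives (Theorem \ref{thm:holo}).

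The reason for these results is that a conformal change of variables moves all the roughness into a zeroth-order term. Its coefficient is integrable by the area theorem, and it multiplies a field that vanishes on the boundary. We show that the transformed field is Lipschitz continuous and has enough tangential regularity, however rough the obstacle is. A discretization with nearly $n$ unknowns then has energy error $n^{-1}$ and far-field error $n^{-2}$.

Several ingredients come from earlier work. Conformal pullback was used to compare Dirichlet spectra of rough domains in \cite{BGU}, and Laurent coefficients serve as shape parameters for conductivity inclusions in \cite{CHL}. Our use of Koebe's theorem with Hardy's inequality follows \cite{Ancona}. The Lipschitz bound is a relative of the lifetime estimate and the conditional gauge theorem for planar domains \cite{CM,Zhao}. The trial space is in the spirit of boundary concentrated finite elements \cite{KM}, the stability argument is that of \cite{Schatz}, and the doubling of the order for functionals is the usual duality effect \cite{GS}. Networks that emulate an iterative solver appear in \cite{KPRS,MS}.

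Section \ref{sec:prelim} introduces the forward map and the admissible obstacles. Section \ref{sec:rates} proves shape holomorphy and the expression rates, Section \ref{sec:lower} proves the lower bound, and Section \ref{sec:bayes} treats the posterior distribution. We identify $\R^2$ with $\C$ and write $\T=\R/2\pi\mathbb{Z}$. The size of a network is its number of nonzero weights and biases. Positive constants $C,c$ may depend on the data of Section \ref{sec:forward} and on the parameters $\eta$ and $t$, but not on the obstacle or on $n$.

\section{Preliminaries}\label{sec:prelim}

\subsection{The forward map}\label{sec:forward}

Fix a wavenumber $k>0$, an integer $J\ge1$, an open set $O\subset\{|x|<R\}$, and a closed reference ball $B$ disjoint from $\overline O$. The ball may be absent.

\begin{ass}\label{ass:q}
The medium $q\in L^\infty(\R^2)$ is real, equals $k^2$ outside a compact set, and coincides in $O$ with a function $q_0$ that is real analytic on $\R^2$.
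\end{ass}

The equation $\nabla\cdot\sigma\nabla u+k^2\tau u=0$ of \cite{FHJ}, with $\sigma\in W^{2,\infty}$, becomes $(\Delta+q)(\sqrt\sigma u)=0$ for $q=k^2\tau/\sigma-\Delta\sqrt\sigma/\sqrt\sigma$.

An \emph{obstacle} is a union $K=K_1\cup\dots\cup K_J\subset O$ of labelled, pairwise disjoint, compact connected sets, each with more than one point and with connected complement. Then $\R^2\setminus(K\cup B)$ is connected. For $f\in L^2(\R^2)$ with compact support disjoint from $O\cup B$, let $U_f$ be the solution of
\begin{equation}\label{eq:scat}
\Delta U_f+qU_f=-f\quad\text{in }\R^2\setminus(K\cup B),\qquad U_f=0\quad\text{on }K\cup B,
\end{equation}
that satisfies the Sommerfeld radiation condition. The boundary condition means that $\xi U_f\in H^1_0(\R^2\setminus(K\cup B))$ for all $\xi\in C_c^\infty(\R^2)$. Rellich's lemma, unique continuation and the Fredholm alternative give unique solvability without any regularity of $K$. For two fixed sources $f,\tilde f$ of this kind, the forward map is
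\begin{equation}\label{eq:F}
F(K)=\int_{\R^2}U_f\,\tilde f\,\mathrm{d}x .
\end{equation}

Far-field values have this form. Let $\xi$ be smooth, equal to $1$ near infinity, and zero on a disc containing $O$, $B$ and the support of $q-k^2$. The total field for a plane wave $u^{\rm i}$ is $\xi u^{\rm i}+U_f$ with $f=(\Delta+k^2)(\xi u^{\rm i})$. A point source outside $\overline O\cup B$ is treated in the same way, with a cutoff around the source. If $\tilde\xi$ is like $\xi$ and also vanishes near the support of $f$, Green's formula shows that the far field of $U_f$ in the direction $\hat x$ is \eqref{eq:F} with
\[
\tilde f=e^{\rmi\pi/4}(8\pi k)^{-1/2}(\Delta+k^2)\big(\tilde\xi e^{-\rmi k\hat x\cdot x}\big).
\]
Hence each phaseless datum in \cite{FHJ,ZG} is the modulus of a map \eqref{eq:F} plus a known constant.

\subsection{Admissible shape parameters}

Let $\Phi_j:\{|w|>1\}\to\C\setminus K_j$ be the exterior Riemann map,
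\[
\Phi_j(w)=\sum_{m\ge-1}a_{j,m}w^{-m},\qquad a_{j,-1}>0 .
\]
We write $\phi_j(\zeta)=\Phi_j(e^\zeta)$ with $\zeta=s+\rmi\theta$, $s>0$, $\theta\in\T$, and set
\[
\mathbf a_n(K)=(\Re a_{j,m},\Im a_{j,m})_{j\le J,\,m\le n},\qquad
|K|_t^2=\sum_{j=1}^J\sum_{m\ge1}m^{2t}|a_{j,m}|^2 .
\]
For $\eta>0$, the set $K_j^\eta=\C\setminus\Phi_j(\{|w|>e^\eta\})$ is a closed Jordan domain with analytic boundary that contains $K_j$. Put
\[
Q=k^2+\max_{|x|\le3R}|q_0(x)|,\qquad \ell=10^{-2}Q^{-1/2}.
\]
In a homogeneous medium, $\ell$ is a fixed fraction of the wavelength.

\begin{definition}\label{def:class}
For $0<\eta\le1$, the class $\cK_\eta$ consists of the obstacles such that, for every $j$,
\begin{itemize}
\item[\rm(i)] $\operatorname{diam}K_j\ge\eta$;
\item[\rm(ii)] $K_j^\eta$ has distance at least $\eta$ from $\R^2\setminus O$ and from $K_i^\eta$ for $i\ne j$;
\item[\rm(iii)] every point of $K_j^\eta$ has distance at most $\ell$ from $K_j$.
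\end{itemize}
\end{definition}

Condition (iii) concerns only discs of radius $\ell$ in the complement, and imposes nothing on finer scales. Suppose that every point at distance more than $\ell$ from $K_j$ can be joined to infinity by a path that keeps a distance $\rho$ from $K_j$. Harnack's inequality for $\log|\Phi_j^{-1}|$ then gives (iii) with $\eta$ depending only on $\rho$ and $R$. For example, all star-shaped sets satisfy this with $\rho=\ell$. The purpose of (iii) is to exclude sequences of nearly closed resonators \cite{Beale}.

\begin{lemma}\label{lem:class}
The classes $\cK_\eta$ increase as $\eta\downarrow0$, and every obstacle belongs to one of them. Each class is compact for locally uniform convergence of the Riemann maps. For $K\in\cK_\eta$ and $\phi=\phi_j$, we have $|K|_{1/2}^2\le JR^2$ and
\begin{gather}
|\phi|\le R,\qquad s|\phi'|\le4\dist(\phi,K_j)\le4\ell\qquad(0<s\le\eta),\label{eq:koebe}\\
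\int_0^{\eta/2}s\max_\theta|\phi'(s+\rmi\theta)|^2\,\mathrm{d}s\le(4\log3)R^2.\label{eq:area}
\end{gather}
\end{lemma}
\begin{proof}
The compact sets $K_j^\eta$ decrease to $K_j$, which gives the first assertion. We use classical facts on univalent functions \cite{Pom}. The capacity $a_{j,-1}$ lies in $[\eta/4,R]$, we have $|a_{j,0}|\le R$, and the area theorem gives $\sum_{m\ge1}m|a_{j,m}|^2\le a_{j,-1}^2$. So every sequence in $\cK_\eta$ has a subsequence whose maps converge locally uniformly, and the limits are univalent. The sets $K_j^\eta$ converge in the Hausdorff distance, because their boundary curves converge uniformly. Every Hausdorff limit of the components is contained in the corresponding limit component, by Hurwitz's theorem. Hence (i)--(iii) pass to the limit.

The map $\phi$ is univalent on the disc of radius $s$ about $\zeta$, so Koebe's one-quarter theorem gives \eqref{eq:koebe}. The mean value inequality on the disc of radius $s/2$ gives
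\[
\max_\theta|\phi'(s+\rmi\theta)|^2\le\frac4{\pi s^2}\int_{s/2}^{3s/2}\int_\T|\phi'|^2 .
\]
Multiply by $s$ and integrate. The result is at most $(4/\pi)\log3$ times the area of $K_j^\eta\setminus K_j$, which proves \eqref{eq:area}.
\end{proof}

\subsection{Auxiliary results}

For real $\nu>0$, let $P_\nu$ be the projection onto the Fourier modes $e^{\rmi m\theta}$ with $|m|>\nu$. Let $\cV_\nu$ be the de la Vall\'ee Poussin mean in $\theta$. Its multiplier lies in $[0,1]$, equals $1$ for $|m|\le\nu$ and vanishes for $|m|\ge2\nu$, and its norm on $L^\infty$ is at most $3$. We also use four standard results.
\begin{itemize}
\item[(R1)] Hardy's inequality: $\int_0^\delta|y/s|^2\le4\int_0^\delta|y'|^2$ for $y\in H^1(0,\delta)$ with $y(0)=0$.
\item[(R2)] Interior analyticity \cite{MN}: if $\Delta w+Vw=0$ in the unit disc and $|\partial^\alpha V|\le C_0^{|\alpha|+1}\alpha!$ for all $\alpha$, then $|\partial^\alpha w(0)|\le C_1^{|\alpha|+1}\alpha!\,\|w\|_{L^2}$, with $C_1$ depending only on $C_0$.
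\item[(R3)] Moser's estimate \cite[Section 3.1]{Taylor}: for smooth $G:\R^d\to\R$ and $r>0$, we have $\|G(h)\|_{H^r(\T)}\le C(1+\|h\|_{H^r(\T)})$, with $C$ depending on $G$, $r$ and $\|h\|_\infty$. The term $1$ can be dropped if $G(0)=0$.
\item[(R4)] Multiplication \cite[Proposition 3]{Yar}: for $\Lambda\ge2$ and $0<\epsilon<1$, a ReLU network of size and depth $O(\log(\Lambda/\epsilon))$ approximates $xy$ on $[-\Lambda,\Lambda]^2$ with error at most $\epsilon$.
\end{itemize}

\section{Expression rates of DNN approximations}\label{sec:rates}

The argument has four steps.
\begin{itemize}
\item[Step 1.] We pull the problem back to fixed cylinders and prove uniform stability (Lemma \ref{lem:stab}). This already gives shape holomorphy.
\item[Step 2.] We prove regularity of the transformed field (Lemmas \ref{lem:lip} and \ref{lem:tail}).
\item[Step 3.] We show that a Galerkin scheme with nearly $n$ unknowns, which uses only $\mathbf a_n(K)$, has the error \eqref{eq:intro} (Proposition \ref{prop:gal}).
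\item[Step 4.] We realize a fast solver for this scheme as a network (Theorem \ref{thm:main}).
\end{itemize}
We fix $\eta$ and drop the component index $j$. Integrals and norms on the cylinders
\[
\Sigma=(0,\eta)\times\T,\qquad\Sigma_0=(0,\eta/2)\times\T,\qquad\Sigma_1=[\eta/2,\eta]\times\T
\]
include the sum over $j$.

\subsection{Reformulation of the forward problem}

Fix a reference obstacle $K^*\in\cK_\eta$ with maps $\phi^*$. For $m_0\in\mathbb N$ and $\rho>0$, define
\[
d(K)=\rho^{-1}\|\mathbf a_{m_0}(K)-\mathbf a_{m_0}(K^*)\|_\infty,\qquad\cU=\{K\in\cK_\eta:d(K)\le2\}.
\]
We call the compact set $\cU$ a \emph{patch}. Let $\chi(s)$ equal $1$ for $s\le\eta/2$ and decrease linearly to $0$ at $s=\eta$. For $K\in\cU$ put
\begin{equation}\label{eq:T}
T=\phi^*+\chi(\phi-\phi^*),\qquad A=\det DT\,(DT^\top DT)^{-1},\qquad V=q_0(T)\det DT .
\end{equation}
Since $T=\phi$ is conformal on $\Sigma_0$,
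\begin{equation}\label{eq:b}
A=I,\qquad b:=s^2V=q_0(\phi)|s\phi'|^2,\qquad|b|\le16\cdot10^{-4}\qquad\text{on }\Sigma_0 .
\end{equation}
The Laurent coefficients are uniformly bounded. Hence $T$ is as close to $\phi^*$ in $C^1(\Sigma_1)$ as we wish, if $m_0$ is large and $\rho$ is small. We choose them so that $T$ embeds $\Sigma_1$, with $A\ge\frac34I$ and $c\le\det DT\le C$ there. The image $T(\Sigma_1)$ is the region between the curves $\partial K_j^{\eta/2}$ and $\partial K_j^{*\eta}$. So $T$ maps $\Sigma$ bijectively onto $\operatorname{int}K_j^{*\eta}\setminus K_j$. By compactness, finitely many sets $\{d<1\}$ of this kind cover $\cK_\eta$. It therefore suffices to work on one patch.

Let $\cH$ be the space of $u\in H^1(\Sigma)^J$ that vanish at $s=0$, with the norm $\|u\|=\|\nabla u\|_{L^2(\Sigma)}$. The exterior domain $E=\R^2\setminus(B\cup\bigcup_jK_j^{*\eta})$ is smooth and does not depend on $K$. For $u\in\cH$, let $\cE u$ be the radiating solution of $(\Delta+q)U=0$ in $E$ that vanishes on $\partial B$ and satisfies $U\circ\phi^*=u$ at $s=\eta$. Let $B_{\rm o}$ be a large disc, $E_{\rm o}=E\cap B_{\rm o}$, and let $\Lambda_{\rm o}$ map a trace on $\partial B_{\rm o}$ to minus the radial derivative of its radiating extension. Define the symmetric bilinear forms
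\begin{align*}
\lambda(u,w)&=\int_{E_{\rm o}}\big(\nabla\cE u\cdot\nabla\cE w-q\,\cE u\,\cE w\big)+\int_{\partial B_{\rm o}}(\Lambda_{\rm o}\cE u)\,\cE w,\\
\fa(u,w)&=\int_\Sigma\big(A\nabla u\cdot\nabla w-Vuw\big)+\lambda(u,w),
\end{align*}
and the functionals $L(w)=\int_Ef\,\cE w$ and $\tilde L(w)=\int_E\tilde f\,\cE w$. The objects $\lambda$, $L$, $\tilde L$ are independent of $K\in\cU$ and involve only traces at $s=\eta$. In $\lambda(u,\bar u)$ one may replace $\cE\bar u$ by $\overline{\cE u}$, which has the same trace on $\partial E$. Since $\Re\int_{\partial B_{\rm o}}(\Lambda_{\rm o}h)\bar h\ge0$ by \cite[Corollary 3.1]{CWM},
\begin{equation}\label{eq:lambda}
\Re\lambda(u,\bar u)\ge-C\|\cE u\|_{L^2(E_{\rm o})}^2 .
\end{equation}

\begin{lemma}\label{lem:reform}
For $K\in\cU$, the function $u=U_f\circ T$ is the unique solution in $\cH$ of $\fa(u,\cdot)=L$. Moreover, $F(K)=F^*+\tilde L(u)$, where $F^*$ is independent of $K$.
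\end{lemma}
\begin{proof}
The Dirichlet integral of $U$ over $T(\Sigma)$ equals $\int_\Sigma A\nabla u\cdot\nabla\bar u$, where $u=U\circ T$. Also $\int_{T(\Sigma)}|U|^2\le C\|u/s\|_{L^2}^2\le C\|u\|^2$ by \eqref{eq:koebe} and (R1). Functions that vanish near $K$ correspond to functions that vanish near $s=0$. By density, $U\mapsto U\circ T$ identifies the two energy spaces, including the boundary condition. In $E$ we have $U_f=U^E+\cE u$, where $U^E$ is the radiating solution with source $f$ and zero data on $\partial E$. Test \eqref{eq:scat} with the function equal to $w\circ T^{-1}$ in $T(\Sigma)$ and to $\cE w$ in $E$. The contribution of $U^E$ vanishes by symmetry, and we get $\fa(u,w)=L(w)$. Conversely, a solution of this equation defines a solution of \eqref{eq:scat}. Finally, $F^*=\int_EU^E\tilde f$.
\end{proof}

We write $\tilde u=U_{\tilde f}\circ T$, so that $\fa(\tilde u,\cdot)=\tilde L$.

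\subsection{Stability and shape holomorphy}

Let $\phi_n=\cV_{n/2}\phi$, which depends only on $\mathbf a_n(K)$. Define $T_n,A_n,V_n,b_n,\fa_n$ by substituting $\phi_n$ for $\phi$ in the formulas above, with $A_n=I$ on $\Sigma_0$. The function $\phi_n$ need not be univalent. By \eqref{eq:koebe}, we have $|\phi_n|\le3R$ and $|b_n|\le144\cdot10^{-4}$ on $\Sigma_0$. On $\Sigma_1$,
\begin{equation}\label{eq:outer}
|A-A_n|+|V-V_n|\le Ce^{-cn}
\end{equation}
for large $n$. From now on $n$ is large.

Put $p=\lceil(\log n)^2\rceil$, so that $e^{-cp}$ decays faster than every power of $n$. Let $Y$ be the space of continuous functions on $[0,\eta]$ that vanish at $0$ and are polynomials of degree at most $p$ between the nodes $0,2^{-p}\eta,\dots,\eta/4,\eta/2,\eta$. On each cylinder we use the space
\[
\cH_n=\operatorname{span}\big\{y(s)e^{\rmi m\theta}:\ y\in Y,\ |m|\le n,\ \ y(\eta)=0\text{ if }|m|>p\big\}.
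\]
These spaces have dimension $O(np^2)$, are closed under conjugation, increase with $n$, and have dense union in $\cH$.

\begin{lemma}\label{lem:stab}
There are $\beta>0$ and $n_0$ with the following property. For $K\in\cU$ and $n\ge n_0$, the forms $\fa$ and $\fa_n$ are uniformly bounded on $\cH$, and
\[
\inf_{u\in X}\sup_{w\in X}\frac{|\fb(u,w)|}{\|u\|\,\|w\|}\ge\beta\qquad\text{for }(\fb,X)=(\fa,\cH)\text{ and }(\fb,X)=(\fa_n,\cH_n).
\]
\end{lemma}
\begin{proof}
The bounds on $b$ and $b_n$, together with (R1) and \eqref{eq:lambda}, give boundedness and
\begin{equation}\label{eq:garding}
\Re\fb(u,\bar u)\ge\tfrac12\|u\|^2-C\|u\|_{L^2(\Sigma_1)}^2-C\|\cE u\|_{L^2(E_{\rm o})}^2 .
\end{equation}
Suppose that the lower bound fails. Then there are obstacles $K^i\in\cU$, corresponding pairs $(\fb_i,X_i)$, with $n_i\to\infty$ in the second case, and unit vectors $u_i\in X_i$ such that $\fb_i(u_i,\cdot)$ tends to zero in norm on $X_i$. Along a subsequence, $K^i\to K\in\cU$ and $u_i\rightharpoonup u$. The coefficients of $\fb_i$ converge to those of the form $\fa$ of $K$, uniformly away from $s=0$. Let $w\in\cH$ vanish near $s=0$. Approximating $w$ from $X_i$ gives $\fa(u,w)=\lim\fb_i(u_i,w)=0$. Such $w$ are dense, so $u=0$ by Lemma \ref{lem:reform}. By compact embedding, the last two terms of \eqref{eq:garding} tend to zero along $u_i$. Then $\|u_i\|\to0$, a contradiction.
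\end{proof}

Let $\mathcal X$ be the real Banach space of $J$-tuples of bounded holomorphic functions on $\{1<|w|<e^2\}$, with the supremum norm. Let $\mathcal X_\C$ be its complexification.

\begin{theorem}\label{thm:holo}
Under Assumption \ref{ass:q}, there are $\varepsilon,C>0$ with the following property. For each $K\in\cK_\eta$ there is a holomorphic function $F_K$ on the ball of radius $\varepsilon$ in $\mathcal X_\C$ such that $|F_K|\le C$, and $F_K(\hat\Phi-\Phi)=F(\hat K)$ for every $\hat K\in\cK_\eta$ whose maps satisfy $\|\hat\Phi-\Phi\|_{\mathcal X}<\varepsilon$.
\end{theorem}
\begin{proof}
Take a patch from the finite cover with $d(K)<1$. Regard $\psi\in\mathcal X_\C$ as a $\C^2$-valued function of $(s,\theta)$. Cauchy's estimate gives $|\psi|+s|D\psi|\le C\|\psi\|_{\mathcal X_\C}$ on $\Sigma$. Replace $\phi$ by $\phi+\psi$ in \eqref{eq:T}, and keep $A=I$ on $\Sigma_0$. Since $q_0$ extends holomorphically to a complex neighborhood of $\{|x|\le R\}$, the map $\psi\mapsto(A,s^2V)\in L^\infty(\Sigma)$ is holomorphic and bounded on a ball whose radius is independent of $K$. By (R1), the resulting form is holomorphic in $\psi$ and differs from $\fa$ by at most $C\|\psi\|_{\mathcal X_\C}$. By Lemma \ref{lem:stab} and a Neumann series, the solution $u_\psi$ is holomorphic and bounded on a smaller ball. Put $F_K(\psi)=F^*+\tilde L(u_\psi)$. For small $\varepsilon$, the obstacle $\hat K$ lies in the same patch, and Lemma \ref{lem:reform} applies.
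\end{proof}

\subsection{Regularity in conformal coordinates}

The bound \eqref{eq:area} allows us to compare $u$ with a function of $s$ alone.

\begin{lemma}\label{lem:barrier}
Let $W\ge0$ be continuous on $(0,\eta/2]$, with $s^2W\le1/8$ and $\int_0^{\eta/2}sW\,\mathrm{d}s\le\Gamma$. Let $w\in H^1(\Sigma_0)$ vanish at $s=0$ and satisfy $|w|\le\mu$ at $s=\eta/2$. Suppose that, for a real function $V$,
\[
|V|\le W/2,\qquad|\Delta w+Vw|\le\mu sW/2\qquad\text{in }\Sigma_0 .
\]
Then $|w|\le C\mu s$ in $\Sigma_0$, with $C$ depending only on $\Gamma$ and $\eta$.
\end{lemma}
\begin{proof}
Define
\[
y(s)=s^{-1/2}\int_0^s\tau^{3/2}W(\tau)\,\mathrm{d}\tau,\qquad\psi(s)=s\exp\Big(-\int_0^s\frac{y(\tau)}{\tau}\,\mathrm{d}\tau\Big).
\]
Then $0\le y\le1/4$, $sy'+y/2=s^2W$, and $\int_0^{\eta/2}y/\tau\le2\Gamma$. Hence $\psi$ is Lipschitz, $e^{-2\Gamma}s\le\psi\le s$, and
\[
-\frac{\psi''}{\psi}=\frac{sy'+y-y^2}{s^2}\ge W .
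\]
It follows that $(-\Delta-V)\psi\ge e^{-2\Gamma}sW/2$. With $\Lambda=2\mu e^{2\Gamma}/\eta$, the function $v=\pm\Re w-\Lambda\psi$ satisfies $(-\Delta-V)v\le0$ in $\Sigma_0$ and $v\le0$ on the boundary. Testing with $v_+\in H^1_0(\Sigma_0)$ and using (R1) gives $\|\nabla v_+\|_{L^2}^2\le\int Vv_+^2\le\frac14\|\nabla v_+\|_{L^2}^2$. So $v_+=0$. The same argument applies to $\Im w$.
\end{proof}

\begin{lemma}\label{lem:lip}
For $K\in\cU$ and all multi-indices $\alpha$, we have, on $\Sigma_0$ and on $\Sigma_1$ separately,
\begin{equation}\label{eq:analytic}
|\partial^\alpha u|\le C^{|\alpha|+1}\alpha!\,s^{1-|\alpha|}.
\end{equation}
The same holds for $\tilde u$. In particular, $g=u/s$ and $\tilde g=\tilde u/s$ are uniformly bounded.
\end{lemma}
\begin{proof}
Lemma \ref{lem:stab} gives $\|u\|\le C$, and hence $\|U_f\|_{L^2(O)}\le C$. By compactness, $|\phi'|\ge c$ for $\eta/4\le s\le\eta$. Thus \eqref{eq:koebe} and condition (ii) show that $T([\eta/4,\eta]\times\T)$ stays at a uniform distance from $K$ and from $\R^2\setminus O$. By (R2), $U_f$ is uniformly analytic near this set. The map $T$ is uniformly analytic on each side of $s=\eta/2$, so \eqref{eq:analytic} holds for $s\ge\eta/4$.

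On $\Sigma_0$ we have $\Delta u+Vu=0$. By \eqref{eq:koebe} and \eqref{eq:area}, Lemma \ref{lem:barrier} applies with $W=2Q\max_\theta|\phi'|^2$, and gives $|u|\le Cs$. For $s<\eta/4$, rescale the disc of radius $s/2$ about $\zeta$ to the unit disc. Since $\phi$ is holomorphic and bounded by $R$ on the disc of twice that radius, the rescaled potential satisfies the hypothesis of (R2) uniformly. This gives \eqref{eq:analytic}.
\end{proof}

Now fix $t\ge1/2$ with $|K|_t<\infty$, and put
\[
r=t+\tfrac12,\qquad M=1+|K|_t,\qquad[h]=\sup_{\nu>0}\nu^r\|P_\nu h\|_{L^2(\Sigma_0)} .
\]
The product $(\cV_\nu h_1)(\cV_\nu h_2)$ is annihilated by $P_{4\nu}$, and $\|h-\cV_\nu h\|_{L^2}\le\|P_\nu h\|_{L^2}$. Therefore
\begin{equation}\label{eq:product}
[h_1h_2]\le C\big(\|h_1\|_\infty[h_2]+[h_1]\,\|h_2\|_\infty\big).
\end{equation}
The $\R^4$-valued function $\mathbf h=(\phi,s\phi')$ is bounded, and Parseval's identity gives
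\begin{equation}\label{eq:h}
\int_0^{\eta/2}\|\mathbf h(s,\cdot)\|_{H^r(\T)}^2\,\mathrm{d}s\le C\Big(1+\sum_{m\ge1}m^{2r-1}|a_m|^2\Big)\le CM^2 .
\end{equation}
We have $b=G(\mathbf h)$ with $G(x,y)=q_0(x)|y|^2$. Applying (R3) for each $s$ and integrating gives $[b]\le CM$.

\begin{lemma}\label{lem:tail}
For $K\in\cU$ and $\nu>0$, we have $\|P_\nu u\|\le CM\nu^{-r}$ and $[g]\le CM$. The same holds for $\tilde u$ and $\tilde g$.
\end{lemma}
\begin{proof}
By \eqref{eq:analytic}, $P_\nu u$ and its gradient are $O(e^{-c\nu})$ for $s\ge\eta/4$. So it suffices to bound $e(\nu)=\|\nabla P_\nu u\|_{L^2(\Sigma_0)}$, and (R1) gives $\|P_\nu g\|_{L^2(\Sigma_0)}\le2e(\nu)$. Test the equation $-\Delta u=bg/s$ on $\Sigma_0$ with $\overline{P_\nu u}$. The boundary term at $s=\eta/2$ is exponentially small, and we obtain
\[
e(\nu)\le2\|P_\nu(bg)\|_{L^2(\Sigma_0)}+Ce^{-c\nu}.
\]
Choose $\epsilon\in(0,1)$ with $(1-\epsilon)^{-r}=2$, and put $b^\flat=\cV_{\epsilon\nu/2}b$. This function has only frequencies below $\epsilon\nu$, so $P_\nu(b^\flat g)=P_\nu(b^\flat P_{(1-\epsilon)\nu}g)$. Moreover, $\|b^\flat\|_\infty\le3\|b\|_\infty$ and $\|(b-b^\flat)g\|_{L^2}\le CM\nu^{-r}$, because $g$ is bounded. Hence
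\[
e(\nu)\le12\|b\|_\infty\,e((1-\epsilon)\nu)+CM\nu^{-r}.
\]
For any $\nu_0$, the finite number $S=\sup_{\nu\le\nu_0}\nu^re(\nu)$ thus satisfies $S\le24\|b\|_\infty S+CM$. By \eqref{eq:b}, $24\|b\|_\infty<1/2$, so $S\le CM$.
\end{proof}

\subsection{Galerkin approximation}

Let $u_n,\tilde u_n\in\cH_n$ solve $\fa_n(u_n,\cdot)=L$ and $\fa_n(\tilde u_n,\cdot)=\tilde L$ on $\cH_n$.

\begin{proposition}\label{prop:gal}
For $K\in\cU$ and $n\ge n_0$, we have $|F(K)-F^*-\tilde L(u_n)|\le CM^2n^{-2r}$.
\end{proposition}
\begin{proof}
\emph{Approximation.} Let $\mathcal Iu$ interpolate $u$ in the variable $s$, linearly on $[0,2^{-p}\eta]$ and at the Chebyshev--Lobatto points of degree $p$ on the other intervals. On the first interval, $\nabla u$ and $\nabla\mathcal Iu$ are bounded. On the others, \eqref{eq:analytic} gives exponential convergence of $\nabla\mathcal Iu$ at a uniform rate. Hence $\|u-\mathcal Iu\|\le Ce^{-cp}$. The function
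\[
(I-P_n)\big(\mathcal Iu-(s/\eta)P_pu(\eta,\cdot)\big)
\]
belongs to $\cH_n$, and the subtracted term has norm $O(e^{-cp})$ by \eqref{eq:analytic}. Lemma \ref{lem:tail} therefore gives
\begin{equation}\label{eq:best}
\inf_{v\in\cH_n}\|u-v\|\le CMn^{-r},
\end{equation}
and likewise for $\tilde u$.

\emph{Consistency.} Put $\fd=\fa-\fa_n$. By \eqref{eq:outer},
\begin{equation}\label{eq:d}
\fd(u,w)=-\int_{\Sigma_0}(b-b_n)\,g\,\frac ws+O(e^{-cn}\|w\|).
\end{equation}
With $\mathbf h_n=\cV_{n/2}\mathbf h$, we have
\[
b-b_n=(\mathbf h-\mathbf h_n)\cdot\mathbf c,\qquad\mathbf c=\int_0^1\nabla G\big(\mathbf h_n+\tau(\mathbf h-\mathbf h_n)\big)\,\mathrm{d}\tau .
\]
By \eqref{eq:h} and (R3),
\[
\|\mathbf h-\mathbf h_n\|_{L^2(\Sigma_0)}\le CMn^{-r},\qquad\|\mathbf c\|_\infty\le C,\qquad[\mathbf c]\le CM .
\]
Since $g$ is bounded, \eqref{eq:d} and (R1) give
\begin{equation}\label{eq:cons1}
|\fd(u,w)|+|\fd(\tilde u,w)|\le CMn^{-r}\|w\|\qquad\text{for all }w\in\cH .
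\end{equation}
For $w=\tilde u$ we gain a second factor, because $\mathbf h-\mathbf h_n$ contains only frequencies $|m|>n/2$. Lemma \ref{lem:tail} and \eqref{eq:product} give $[\mathbf cg\tilde g]\le CM$, so
\begin{equation}\label{eq:cons2}
|\fd(u,\tilde u)|\le\|\mathbf h-\mathbf h_n\|_{L^2(\Sigma_0)}\|P_{n/2}(\mathbf cg\tilde g)\|_{L^2(\Sigma_0)}+Ce^{-cn}\le CM^2n^{-2r}.
\end{equation}

\emph{Duality.} For $v,w\in\cH_n$ we have $\fa_n(u_n-v,w)=\fa_n(u-v,w)+\fd(u,w)$. Lemma \ref{lem:stab}, \eqref{eq:best} and \eqref{eq:cons1} yield $\|u-u_n\|\le CMn^{-r}$, and likewise for $\tilde u-\tilde u_n$. The equations for $u,\tilde u,u_n,\tilde u_n$ imply
\[
\tilde L(u-u_n)=\fa_n(u-u_n,\tilde u-\tilde u_n)+\fd(u,\tilde u-\tilde u_n)+\fd(u-u_n,\tilde u)-\fd(u,\tilde u).
\]
By \eqref{eq:cons1} and \eqref{eq:cons2}, each term is bounded by $CM^2n^{-2r}$.
\end{proof}

\subsection{Expression rates}

We can now prove the main result. Network outputs in $\R^2$ are read as complex numbers.

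\begin{theorem}\label{thm:main}
Let Assumption \ref{ass:q} hold, and let $0<\eta\le1$. There is a sequence of ReLU networks $\cN_n$, $n\ge2$, with
\[
\operatorname{size}(\cN_n)\le Cn(\log n)^\kappa,\qquad\operatorname{depth}(\cN_n)\le C(\log n)^\kappa,
\]
where $\kappa$ is an absolute constant, such that
\[
\sup_{K\in\cK_\eta}|F(K)-\cN_n(\mathbf a_n(K))|\le Cn^{-2}.
\]
The same networks satisfy, for every $t\ge1/2$ and every $K\in\cK_\eta$ with $|K|_t<\infty$,
\[
|F(K)-\cN_n(\mathbf a_n(K))|\le C_t\big(1+|K|_t^2\big)n^{-2t-1}.
\]
\end{theorem}
\begin{proof}
The first bound is the case $t=1/2$ of the second, by Lemma \ref{lem:class}. Since $F$ is bounded on $\cK_\eta$, we may assume that $n$ is large. We first construct a network that computes $F^*+\tilde L(u_n)$ with error $Ce^{-cp}$ on one patch. The construction does not involve $t$.

\emph{Polynomial coefficients.} The entries of $A_n$ and $V_n$ are fixed polynomials in $\chi$, in the real and imaginary parts of $\phi_n,\phi_n',\phi^*,(\phi^*)'$, and in $q_0(T_n)$ and $1/\det DT_n$. The function $\phi^*$ and the reciprocal occur only on $\Sigma_1$. We make three replacements.
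\begin{itemize}
\item[(a)] Replace $\phi^*$ by $\cV_{n/2}\phi^*$.
\item[(b)] On each mesh interval, replace each factor $e^{-ms}$ in the four Laurent sums by its Chebyshev interpolant of degree $p$.
\item[(c)] Replace $q_0$ on a fixed square, and $x\mapsto1/x$ on a fixed interval in $(0,\infty)$, by Chebyshev approximants of degree $p$.
\end{itemize}
The error in (b) is $O(e^{-cp})$ uniformly in $-1\le m\le n$. Indeed, $e^{-ms}$ is uniformly bounded on a fixed Bernstein ellipse of each interval. For the dyadic intervals the ellipse lies in $\Re s>0$, and for the first interval we use $n2^{-p}\le1$. The errors in (a) and (c) are also $O(e^{-cp})$, and powers of $n$ can be absorbed by decreasing $c$. We obtain coefficients $\hat A,\hat V$ within $Ce^{-cp}$ of $A_n,V_n$ in $L^\infty(\Sigma)$. By Lemma \ref{lem:stab}, the corresponding form $\hat\fa$ has inf-sup constant at least $\beta/2$ on $\cH_n$, and its Galerkin solution is within $Ce^{-cp}$ of $u_n$.

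On each mesh interval, $\hat A$ and $\hat V$ have degree $O(p^2)$ in $s$ and trigonometric degree $O(pn)$ in $\theta$. So the integral in $\hat\fa$ is computed exactly on $\cH_n\times\cH_n$ by a tensor rule with $O(p^2)$ Gauss nodes per interval and $O(pn)$ equispaced angles. We take the number of angles to be a power of two. The grid has $O(np^4)$ points. The values of $\hat A,\hat V$ on the grid are obtained from $\mathbf a_n(K)$ by a bounded number of fast Fourier transforms (FFTs) per radial node, followed by the evaluation of fixed polynomials at each point.

\emph{Fast solver.} Different Fourier modes are orthogonal in $\cH$. So $\cH_n$ has an orthonormal basis $(e_i)$ of functions $y(s)e^{\rmi m\theta}$, with $O(p^2)$ functions per mode. Let $\mathsf A=(\hat\fa(e_i,e_{i'}))$ and $\mathsf l=(L(e_i))$. The matrix $\mathsf A$ is complex symmetric, and its singular values lie in a fixed interval $[\beta/2,\beta']$.

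To apply $\mathsf A$ to a vector, we first compute the corresponding function and its gradient on the grid. This takes a fixed $O(p^3)\times O(p^2)$ matrix per mode and FFTs at each radial node. We then multiply by $\hat A$, $\hat V$ and the quadrature weights, and apply the transposed operations. The form $\lambda$ adds a fixed matrix of order $O(p^3)$, since only the modes $|m|\le p$ have a nonzero trace at $s=\eta$. The adjoint is applied through $\mathsf A^{\sf H}\mathsf x=\overline{\mathsf A\bar{\mathsf x}}$. The iteration
\[
\mathsf x_0=0,\qquad\mathsf x_{i+1}=\mathsf x_i+(\beta')^{-2}\mathsf A^{\sf H}(\mathsf l-\mathsf A\mathsf x_i)
\]
contracts by the factor $1-(\beta/2\beta')^2$. After $p$ steps, we apply $\tilde L$ and add $F^*$. This gives $F^*+\tilde L(u_n)$ with error $Ce^{-cp}$.

\emph{Emulation.} We have described a circuit of binary additions and multiplications with real constants. It has $np^{O(1)}$ gates and depth $D=p^{O(1)}$. For $K\in\cU$, all its constants and intermediate values are bounded by $\Lambda=e^{Cp}$. Indeed, the iterates are bounded. The basis functions and their gradients are $O(np2^{p/2})$ by the inverse inequality for polynomials. The polynomials in (c) have monomial coefficients $O(e^{Cp})$, and all sums have $n^{O(1)}$ terms.

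Additions and constants are represented exactly by ReLU networks. Replace each multiplication by the network of (R4) on $[-\Lambda-1,\Lambda+1]^2$ with accuracy $\epsilon=e^{-p}(2\Lambda+2)^{-D}$. By induction, the error at depth $i\le D$ is at most $(2\Lambda+2)^i\epsilon\le e^{-p}$. Each multiplier has size and depth $p^{O(1)}$. Carrying values between layers with $x=x_+-(-x)_+$ multiplies the size by at most the depth, up to a constant. We obtain a network of size $np^{O(1)}$ and depth $p^{O(1)}$, with absolute exponents. By Proposition \ref{prop:gal}, it satisfies the required bound on $\cU$.

\emph{Gluing.} Let $d_i$ and $\cN^i$ be the distance functions and the networks of the finitely many patches, and let $H\ge\sup_{\cK_\eta}|F|$. For the real and imaginary parts separately, define
\[
\cN_n=\max_i\big\{\min(\cN^i,H)-2H(d_i-1)_+\big\}.
\]
This is a ReLU network with the stated size and depth. Let $\delta$ be the error bound for $K$ on the patches. A term with $d_i(K)\le2$ is at most $F(K)+\delta$, and a term with $d_i(K)>2$ is at most $-H\le F(K)$. Some term has $d_i(K)<1$, and this term is at least $F(K)-\delta$. Hence each part has error at most $\delta$.
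\end{proof}

At the cost of one logarithm and of uniformity in $K$, the dependence on the class can be removed.

\begin{corollary}\label{cor:all}
Under Assumption \ref{ass:q}, there is a single sequence of ReLU networks $\cN_n$, of size at most $n(\log n)^{\kappa+1}$, such that every obstacle $K$ satisfies $|F(K)-\cN_n(\mathbf a_n(K))|\le n^{-2}\log n$ for all $n\ge n_0(K)$.
\end{corollary}
\begin{proof}
For large $n$, use the network of Theorem \ref{thm:main} for $\cK_{\eta_n}$. Here $\eta_n\downarrow0$ so slowly that the constants in the size bound and in the first error bound are at most $\log n$. By Lemma \ref{lem:class}, every obstacle eventually belongs to $\cK_{\eta_n}$.
\end{proof}

\section{Sharpness of the rates}\label{sec:lower}

We now show that the inputs $\mathbf a_n(K)$ do not determine $F(K)$ at a better order. The examples are discs with a narrow channel.

\begin{theorem}\label{thm:lower}
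Let Assumption \ref{ass:q} hold and $J=1$. Let $D\subset O$ be a closed disc such that the solutions for $K=D$ satisfy
\begin{equation}\label{eq:nondeg}
q_0\,\partial_{\mathbf n}U_f\,\partial_{\mathbf n}U_{\tilde f}\not\equiv0\qquad\text{on }\partial D,
\end{equation}
where $\mathbf n$ is the normal. Let $\eta$ be sufficiently small and $t\ge1/2$. Then there is $c>0$ such that, for all large $n$ and every function $\cN:\R^{2n+4}\to\C$,
\[
\sup_{K\in\cK_\eta,\ |K|_t\le1}|F(K)-\cN(\mathbf a_n(K))|\ge
\begin{cases}c\,n^{-2t-1},&t>1/2,\\ c\,n^{-2}(\log n)^{-3},&t=1/2.\end{cases}
\]
\end{theorem}

For far-field data, $U_f$ and $U_{\tilde f}$ coincide near $D$ with nonzero multiples of total fields. Their normal derivatives are analytic on $\partial D$, and are not identically zero by unique continuation. So \eqref{eq:nondeg} holds as soon as $q_0\not\equiv0$ on $\partial D$, and in particular in a homogeneous medium.

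\begin{proof}
To simplify the notation, let $D$ have center $0$ and radius $\gamma$, and let the product in \eqref{eq:nondeg} be nonzero at the point $\gamma$. Take $\eta$ so small that $D$ satisfies (i)--(iii) with strict inequalities. Put $\alpha=\epsilon n^{1/2-t}$ if $t>1/2$, with a small fixed $\epsilon>0$, and $\alpha=(\log n)^{-3/2}$ if $t=1/2$. In both cases $\alpha\log n\to0$. We construct admissible obstacles with the same inputs whose values of $F$ differ by at least $c\alpha^2n^{-2}$.

\emph{The family.} Let $h_0,h_1$ vanish at $s=\infty$ and satisfy
\[
h_0'=2\alpha\sum_{m=1}^{n-1}\Big(1-\frac mn\Big)e^{-m\zeta},\qquad
h_1'=\alpha\sum_{|m|<n}\Big(1-\frac{|m|}n\Big)e^{-(3n+m)\zeta}.
\]
For $\omega\in\C$ with $|\omega|\le1$, define $\phi_\omega=\gamma\exp(\zeta+h_0+\omega h_1)$. At $s=0$ we have $\Re h_0'=\alpha(\mathsf F_n-1)$ and $|h_1'|=\alpha\mathsf F_n$, where $\mathsf F_n\ge0$ is the Fej\'er kernel. Hence $\Re(\phi_\omega'/\phi_\omega)\ge1-\alpha>0$ for $s\ge0$. By the classical criterion for starlike functions \cite{Pom}, $\phi_\omega$ comes from the Riemann map of a star-shaped obstacle $K_\omega$. Since $h_1$ has only frequencies above $2n$, the vector $\mathbf a_n(K_\omega)$ does not depend on $\omega$.

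Put $\Theta=|h_1|+s|h_1'|$. Direct estimates and Parseval's identity give
\begin{gather}
|h_0|\le C\alpha\log n,\qquad|h_0'|\le2\alpha\min(n,1/s),\qquad\Theta\le2\alpha,\label{eq:hb}\\
\int_{\Sigma_0}s^i\Theta^2\le C\alpha^2n^{-2-i}\quad(i=0,1,2),\qquad\int_{\Sigma_0}s^2|h_1'|^2\ge c\alpha^2n^{-2}.\label{eq:theta}
\end{gather}
So $\phi_\omega\to\gamma e^\zeta$ uniformly on $\overline\Sigma$. For large $n$, all $K_\omega$ therefore lie in $\cK_\eta$, and in the patch with $K^*=D$. By (R3), $|K_\omega|_t\le C\|h_0+\omega h_1\|_{H^t(\T)}$, with the norm taken at $s=0$. This is at most $C\epsilon$ if $t>1/2$, and at most $C\alpha(\log n)^{1/2}$ if $t=1/2$. Hence $|K_\omega|_t\le1$. Below, the subscripts $\omega$, $0$ and $D$ refer to $K_\omega$, to the member $\omega=0$ of the family, and to the disc.

\emph{Comparison with the disc.} Let $\varpi(s)=\max_\theta|V_0-V_D|$ for $s\le\eta/2$. Since $\varpi\le C\max_\theta(|h_0|+|h_0'|+|h_0'|^2)$, the bounds \eqref{eq:hb} show that $\sup s^2\varpi$ and $\int s\varpi\,\mathrm{d}s$ tend to zero. The coefficients also converge uniformly on $\Sigma_1$. By Lemma \ref{lem:stab}, $u_0\to u_D$ in $\cH$, and by Lemma \ref{lem:lip} the convergence is uniform. Choose positive numbers $\delta_n\to0$ that bound $\sup s^2\varpi$, $\int s\varpi\,\mathrm{d}s$ and $\|u_0-u_D\|_\infty$. We have $|(\Delta+V_0)(u_0-u_D)|\le Cs\varpi$. Lemma \ref{lem:barrier}, with
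\[
W=2Q\max_\theta|\phi_0'|^2+\varpi/(16\delta_n),\qquad\mu=C\delta_n,
\]
shows that $g_0\to g_D$ uniformly on $\Sigma_0$. In the same way, $\tilde g_0\to\tilde g_D$.

\emph{Expansion in $\omega$.} Put $\fd_\omega=\fa_0-\fa_\omega$. Then $\fa_\omega(u_\omega-u_0,\cdot)=\fd_\omega(u_0,\cdot)$, and
\[
F(K_\omega)-F(K_0)=\fd_\omega(u_0,\tilde u_0)+\fd_\omega(u_\omega-u_0,\tilde u_0).
\]
The part of $\fd_\omega$ on $\Sigma_1$ is $O(e^{-cn})$. On $\Sigma_0$, put $x=\phi_\omega-\phi_0$ and $y=s(\phi_\omega'-\phi_0')$. By \eqref{eq:hb},
\[
s|\phi_0'|\le C(s+\alpha),\qquad|x|+|y|\le C\Theta,\qquad y=\omega\phi_0\,sh_1'+O\big((s+\alpha)\Theta\big).
\]
Thus $|b_\omega-b_0|\le C(s+\alpha)\Theta$, and \eqref{eq:theta} gives $\|b_\omega-b_0\|_{L^2(\Sigma_0)}=o(\alpha/n)$. As in \eqref{eq:cons1}, the functionals $\fd_\omega(u_0,\cdot)$ and $\fd_\omega(\tilde u_0,\cdot)$ have norm $o(\alpha/n)$. Therefore, uniformly in $\omega$,
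\[
F(K_\omega)-F(K_0)=\int_{\Sigma_0}(b_\omega-b_0)g_0\tilde g_0+o(\alpha^2n^{-2}).
\]
Expand $b_\omega=q_0(\phi_0+x)|s\phi_0'+y|^2$ in $(x,y)$:
\[
b_\omega-b_0=(\text{terms real-linear in }x,y)+q_0(\phi_0)|y|^2+O\big((s+\alpha)\Theta^2\big).
\]
The functions $x$ and $y$ are holomorphic in $\omega$ and vanish at $\omega=0$. So the linear terms have mean zero over $|\omega|=1$. Using \eqref{eq:theta} again, we obtain
\begin{equation}\label{eq:mean}
\operatorname*{mean}_{|\omega|=1}F(K_\omega)-F(K_0)=\int_{\Sigma_0}q_0(\phi_0)|\phi_0|^2g_0\tilde g_0\;s^2|h_1'|^2+o(\alpha^2n^{-2}).
\end{equation}

The closed form of the Fej\'er kernel gives $|h_1'|\le C\alpha e^{-2ns}/(n|\zeta|^2)$ for $|\theta|\le\pi$. Hence the measure $s^2|h_1'|^2\,\mathrm{d}s\,\mathrm{d}\theta$ has mass $O(\alpha^2n^{-5})$ outside any fixed neighborhood of $\zeta=0$. Its total mass is at least $c\alpha^2n^{-2}$. The other factor in \eqref{eq:mean} converges uniformly to a function that is continuous on $\overline{\Sigma_0}$. At $\zeta=0$ this function equals $\gamma^4q_0\,\partial_{\mathbf n}U_f\,\partial_{\mathbf n}U_{\tilde f}\ne0$. So the modulus of \eqref{eq:mean} is at least $c\alpha^2n^{-2}$, and $|F(K_\omega)-F(K_0)|\ge c\alpha^2n^{-2}$ for some $\omega$. Since $\cN$ takes the same value on $K_\omega$ and $K_0$, the theorem follows.
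\end{proof}

\section{Posterior approximation with phaseless data}\label{sec:bayes}

Let $F_1,\dots,F_N$ be maps of the form \eqref{eq:F} plus known constants. Suppose that $y_i=|F_i(K)|$ is observed with independent Gaussian noise of variance $\sigma^2$. Given a prior $\pi_0$, the posterior $\pi$ has density proportional to $e^{-\Psi}$ with respect to $\pi_0$, where
\[
\Psi(K)=\frac1{2\sigma^2}\sum_{i=1}^N\big(y_i-|F_i(K)|\big)^2 .
\]
Define $\Psi_n$ and $\pi_n$ in the same way, with each $F_i$ replaced by its network from Theorem \ref{thm:main}. By that theorem, $F_i$ is a uniform limit of continuous functions on $\cK_\eta$, so $\Psi$ is continuous. The following bound is of the type considered in \cite{YZ,FHJ}, now for priors on obstacles of any roughness.

\begin{corollary}
Let Assumption \ref{ass:q} hold, and let $\pi_0$ be any Borel probability measure on $\cK_\eta$. Then the Kullback--Leibler divergence satisfies $D_{\rm KL}(\pi_n\|\pi)\le Cn^{-4}$. If $|K|_t\le M$ holds $\pi_0$-almost surely for some $t\ge1/2$, then $D_{\rm KL}(\pi_n\|\pi)\le Cn^{-4t-2}$. The constants also depend on $N$, $\sigma$, the data $y_i$ and $M$.
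\end{corollary}
\begin{proof}
Theorem \ref{thm:main} shows that $Z=\Psi-\Psi_n$ satisfies $|Z|\le\delta:=Cn^{-2t-1}$ almost surely, with $t=1/2$ in the first case. By Hoeffding's lemma,
\[
D_{\rm KL}(\pi_n\|\pi)=\mathbb E_{\pi_n}Z+\log\mathbb E_{\pi_n}e^{-Z}\le\delta^2/2 .\qedhere
\]
\end{proof}

\section{Conclusion}

For planar sound-soft obstacles in a medium that is analytic around them, boundary regularity is not needed for efficient DNN surrogates. With the Laurent coefficients of the Riemann maps as inputs, networks of nearly linear size converge at order $2$ on every class $\cK_\eta$, and at order $2t+1$ under $H^t$ regularity. These orders are the best possible for the leading coefficients, in the setting of Theorem \ref{thm:lower}.

Several questions remain. The proof is two-dimensional, uses the Dirichlet condition, and does not cover a boundary that crosses an interface of the medium. The constants come from a compactness argument and are not explicit in $\eta$ or $k$, and we have not proved that a condition such as (iii) is necessary for uniform rates. The lower bound does not apply to other encodings of the shape. Finally, the results concern expressivity. They do not address training, or the cost of computing the Riemann maps from another description of the obstacle.

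\end{document}
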